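\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\SO}{\operatorname{SO}}
\newcommand{\cI}{\mathcal I}
\newcommand{\T}{\mathsf T}
\newtheorem{theorem}{Theorem}

\title{Two Rows at a Time: An Elementary Proof of the\\ ThinQuant Selection Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rotations for low-bit quantization of large language models can be calibrated on a small subset of the activations. The main theorem behind ThinQuant, due to Makni, Lucas and Mazumder, bounds the cost of doing so. If all activations have norm at most $H$, and a random direction is maximized outside the subset with probability $q$, then under a Haar rotation the subset underestimates the $\ell_\infty$ objective by at most $H\sqrt{3q}$ in expectation. The existing proof passes to Gaussian space and invokes a strengthened Poincar\'e inequality there. We give a short, self-contained proof based on two ideas: (i) every row of the rotation is compared with the first row, and (ii) each comparison takes place on the circle through the two rows, where it is a one-line estimate on Fourier coefficients. The proof gives the same constant in every dimension $d\ge2$, and its only analytic tool is Parseval's identity in one variable.
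\end{abstract}

\section{Introduction}

The accuracy of a uniform quantizer is limited by the largest coordinate it has to represent. Many quantization methods for large language models therefore rotate the activations first, and the rotation can be learned from calibration data. For large models this data is expensive to store and to process. ThinQuant \citep{makni2026} keeps only the activations that most often have the largest absolute projection on a Gaussian direction. Its main theorem shows that, on average over rotations, the resulting error in the objective is controlled by the probability $q$ that a direction is \emph{missed}, meaning that its maximizer was discarded. The bound depends on neither the dimension nor the number of activations.

The proof of \citet{makni2026}, which is the only earlier one we know, studies the gap $f$ between the support functions of the full and the selected data. It bounds the error by a Gaussian second moment of $f$, and then estimates the variance of $f$ from both sides. The upper estimate rests on a $d$-dimensional inequality quoted from \citet{cordero2004}. The outcome is the bound $H\sqrt{2q/(1-q)}$, and a separate estimate for $q\ge1/3$ completes the argument.

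Our starting point is that the rotation supplies its own reference direction. With probability $1-q$ the gap vanishes at the first row, and then the gap at any other row is an increment of $f$ along a quarter of a great circle. Sliding the two rows around that circle preserves Haar measure, so the increment can be estimated by calculus in one variable. Our \textbf{contributions} are the following two simplifications.

\begin{itemize}
\item \textbf{Removing the variance argument.} A deterministic inequality bounds the squared error by increments from the first row. It replaces the transfer of moments to Gaussian space, the lower bound on the variance, and the case distinction on $q$.

\item \textbf{Removing the high-dimensional inequality.} We bound each increment using the fact that $|(-1)^n-1|\le 2|n|$ for every integer $n$. This replaces the strengthened Gaussian Poincar\'e inequality, with no loss in the final constant (Theorem~\ref{thm:main}).
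\end{itemize}

\section{Related work}

\paragraph{Selection by random directions.}
\citet{damle2017} find extreme points of a point cloud by maximizing random linear functionals. \citet{graham2017} analyze a similar procedure and bound the Hausdorff error of the reduced hull by a quantity of order $\omega^{1/(d-1)}$, where $\omega$ is the total solid angle of the normal cones at the discarded vertices. \citet{makni2026} obtain a dimension-free bound by averaging over rotations. The theorem proved here is theirs. We also keep three elementary ingredients of their proof: the gap function and its evenness, the bound on the error by the largest gap among the rows, and the estimate on the gradient of the gap.

\paragraph{Rotation arguments.}
Estimating $f(Y)-f(X)$ along the path $X\cos\theta+Y\sin\theta$, on which position and velocity have a fixed joint law, is the method of Maurey and Pisier \citep{pisier1986}. \citet{bobkov2023} extend it from Gaussian to general rotation-invariant measures. That method applies Jensen's inequality on a quarter circle, which would cost a factor $\pi^2/4$ in our increment bound. We instead use the whole circle and compare Fourier coefficients, as in the classical proof of Wirtinger's inequality that goes back to \citet{hurwitz1901}. One-dimensional estimates along closed geodesics have also been used to bound Laplace eigenvalues \citep{ros1984,ranjan1995}. These devices are not new. Our work combines them with a reference row, which lets them act directly on the calibration error.

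\section{Method}

We first recall the calibration problem (Section~\ref{sec:setup}), and then state the guarantee and describe its proof (Section~\ref{sec:guarantee}).

\subsection{The full and reduced objectives}
\label{sec:setup}

\paragraph{Calibration error.}
Let $x_1,\ldots,x_N\in\R^d$ be the activations, let $H=\max_i\|x_i\|_2$, and let $\cI\subseteq[N]$ index a nonempty selection. For $R\in\SO(d)$ with rows $r_1^\T,\ldots,r_d^\T$, the two objectives are:
\[
F(R)=\max_{i\in[N]}\|Rx_i\|_\infty,
\qquad
F_\cI(R)=\max_{i\in\cI}\|Rx_i\|_\infty .
\]
ThinQuant chooses $\cI$ by sampling Gaussian directions and keeping the most frequent maximizers. The argument below applies to every fixed $\cI$, and hence to every output of that procedure.

\paragraph{The gap in one direction.}
The loss from discarding activations, as seen from a direction $u$, is:
\begin{equation}
f(u)=\max_{i\in[N]}|u^\T x_i|-\max_{i\in\cI}|u^\T x_i| .
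\label{eq:gap}
\end{equation}
This function is nonnegative, even and Lipschitz. If $F(R)$ is attained in row $m$, then $F_\cI(R)\ge\max_{i\in\cI}|r_m^\T x_i|=F(R)-f(r_m)$. Since the rows are unit vectors, we obtain:
\begin{equation}
0\le F(R)-F_\cI(R)\le\max_{1\le k\le d}f(r_k)\le H .
\label{eq:rows}
\end{equation}

\subsection{Comparing rows along great circles}
\label{sec:guarantee}

Each row has a positive gap with probability $q$, so \eqref{eq:rows} and a union bound give an expected error of at most $Hdq$. The following theorem removes the dependence on $d$.

\begin{theorem}[Selection guarantee; Theorem~1 of \citealp{makni2026}]
\label{thm:main}
Let $d\ge2$, and let $x_1,\ldots,x_N\in\R^d$ be listed without repetition up to sign. Fix a nonempty $\cI\subseteq[N]$, with miss probability:
\[
q=\Pr_{g\sim\mathcal N(0,I_d)}\Bigl[\operatorname*{arg\,max}_{i\in[N]}|g^\T x_i|\notin\cI\Bigr].
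\]
If $R$ is Haar distributed on $\SO(d)$, then:
\[
\E\bigl[F(R)-F_\cI(R)\bigr]\le H\sqrt{3q}.
\]
\end{theorem}

Appendix~\ref{app:proof} contains the complete proof, in which the constant arises as $3=1+2$. The event that the first row is missed contributes at most $H^2q$ to the mean squared error. Off that event, the squared error is at most the sum of the squared positive parts of $f(r_k)-f(r_1)$. In expectation, the $k$th term is at most half the squared derivative of $f$ at $r_1$ in the direction $r_k$. These directions are orthonormal, so the squared derivatives add up to at most $\|\nabla f(r_1)\|_2^2$, and no factor of $d$ appears. The gradient has norm at most $2H$ and vanishes unless $r_1$ is missed, which gives the remaining $2H^2q$.

\section{Conclusions and Limitations}

The ThinQuant selection guarantee follows from comparing the rows of a Haar rotation two at a time. The proof treats all values of $q$ at once, and the Gaussian distribution enters only through the definition of $q$.

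\textbf{Limitations.} Our contribution is the proof, and we do not improve the bound. The second-moment estimate we obtain along the way can also be deduced from the intermediate inequalities of \citet{makni2026}. The argument uses Haar invariance, so it does not cover randomized Hadamard or learned rotations. We do not determine whether the constant $3$ can be lowered.

\begin{thebibliography}{9}

\bibitem[Bobkov and Volzone(2023)]{bobkov2023}
S.~G. Bobkov and B.~Volzone.
On Gilles Pisier's approach to Gaussian concentration, isoperimetry, and Poincar\'e-type inequalities.
arXiv:2311.03506, 2023.

\bibitem[Cordero-Erausquin et~al.(2004)]{cordero2004}
D.~Cordero-Erausquin, M.~Fradelizi, and B.~Maurey.
The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems.
\emph{Journal of Functional Analysis}, 214:410--427, 2004.

\bibitem[Damle and Sun(2017)]{damle2017}
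A.~Damle and Y.~Sun.
A geometric approach to archetypal analysis and nonnegative matrix factorization.
\emph{Technometrics}, 59, 2017. arXiv:1405.4275.

\bibitem[Graham and Oberman(2017)]{graham2017}
R.~Graham and A.~M. Oberman.
Approximate convex hulls: sketching the convex hull using curvature.
arXiv:1703.01350, 2017.

\bibitem[Hurwitz(1901)]{hurwitz1901}
A.~Hurwitz.
Sur le probl\`eme des isop\'erim\`etres.
\emph{Comptes Rendus de l'Acad\'emie des Sciences}, 132:401--403, 1901.

\bibitem[Makni et~al.(2026)]{makni2026}
M.~Makni, R.~Lucas, and R.~Mazumder.
ThinQuant: Scalable rotation learning for weight and activation quantization of LLMs.
arXiv:2609.36120, 2026.

\bibitem[Pisier(1986)]{pisier1986}
G.~Pisier.
Probabilistic methods in the geometry of Banach spaces.
In \emph{Probability and Analysis}, Lecture Notes in Mathematics 1206, pages 167--241. Springer, 1986.

\bibitem[Ranjan and Santhanam(1995)]{ranjan1995}
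A.~Ranjan and G.~Santhanam.
The first eigenvalue of $P$-manifolds.
arXiv:dg-ga/9511014, 1995.

\bibitem[Ros(1984)]{ros1984}
A.~Ros.
Eigenvalue inequalities for minimal submanifolds and $P$-manifolds.
\emph{Mathematische Zeitschrift}, 187:393--404, 1984.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:main}}
\label{app:proof}

\begin{proof}
Write $t_+=\max(t,0)$. For $u$ outside a finite union of hyperplanes through the origin, $u^\T z$ has a unique maximizer $z^\star$ in $\{\pm x_i:i\in[N]\}$ and a unique maximizer $z_\cI^\star$ in $\{\pm x_i:i\in\cI\}$. Both are locally constant, so $\nabla f(u)=z^\star-z_\cI^\star$. If the maximizing index lies in $\cI$, then $z^\star=z_\cI^\star$, and $f(u)$ and $\nabla f(u)$ vanish. Otherwise $f(u)>0$ and $\|\nabla f(u)\|_2\le2H$. Since $r_1$ and $g/\|g\|_2$ are both uniform on the sphere:
\begin{equation}
\Pr[f(r_1)>0]=q,
\qquad
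\E\|\nabla f(r_1)\|_2^2\le4H^2q .
\label{eq:miss}
\end{equation}

We first compare all rows with $r_1$. Every rotation satisfies:
\begin{equation}
\bigl(F(R)-F_\cI(R)\bigr)^2
\le
H^2\,\mathbf 1_{\{f(r_1)>0\}}+\sum_{k=2}^d\bigl(f(r_k)-f(r_1)\bigr)_+^2 .
\label{eq:reference}
\end{equation}
Indeed, the right-hand side is at least $H^2$ if $f(r_1)>0$, and equals $\sum_k f(r_k)^2$ if $f(r_1)=0$. Either way, \eqref{eq:reference} follows from \eqref{eq:rows}.

We next bound one term of the sum. Fix $k\ge2$ and turn rows $1$ and $k$ in their common plane:
\[
r_1(\theta)=r_1\cos\theta+r_k\sin\theta,
\qquad
r_k(\theta)=-r_1\sin\theta+r_k\cos\theta .
\]
Note that $r_k(\theta)=r_1(\theta+\pi/2)=r_1'(\theta)$. Define:
\[
\varphi(\theta)=f(r_1(\theta)),
\qquad
\psi(\theta)=\varphi(\theta+\pi/2)-\varphi(\theta)=f(r_k(\theta))-f(r_1(\theta)).
\]
The function $\varphi$ is Lipschitz, and it has period $\pi$ because $f$ is even. Let $c_n$ be its Fourier coefficients in the basis $e^{2\mathrm i n\theta}$, $n\in\mathbb Z$. Then $\psi$ has coefficients $((-1)^n-1)c_n$, and $\varphi'$ has coefficients $2\mathrm i n\,c_n$. Also $\psi(\theta+\pi/2)=-\psi(\theta)$, so the positive part of $\psi$ carries half of $\int_0^\pi\psi^2$. Parseval's identity gives:
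\begin{equation}
\frac1\pi\int_0^\pi\psi(\theta)_+^2\,d\theta
=\frac12\sum_n\bigl|(-1)^n-1\bigr|^2|c_n|^2
\le\frac12\sum_n|2n|^2|c_n|^2
=\frac1{2\pi}\int_0^\pi\varphi'(\theta)^2\,d\theta .
\label{eq:circle}
\end{equation}
For fixed $\theta$, turning the two rows multiplies $R$ on the left by a fixed element of $\SO(d)$, so $(r_1(\theta),r_k(\theta))$ has the same law as $(r_1,r_k)$. In particular, $f$ is almost surely differentiable at $r_1(\theta)$, and then $\varphi'(\theta)=r_k(\theta)^\T\nabla f(r_1(\theta))$. The expectations of both integrands in \eqref{eq:circle} are therefore independent of $\theta$, and Fubini's theorem yields:
\begin{equation}
\E\Bigl[\bigl(f(r_k)-f(r_1)\bigr)_+^2\Bigr]
\le\frac12\,\E\Bigl[\bigl(r_k^\T\nabla f(r_1)\bigr)^2\Bigr].
\label{eq:pair}
\end{equation}

Finally, we sum over $k$. The rows are orthonormal, so $\sum_{k\ge2}(r_k^\T\nabla f(r_1))^2\le\|\nabla f(r_1)\|_2^2$. Taking expectations in \eqref{eq:reference} and using \eqref{eq:pair} and \eqref{eq:miss}:
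\[
\E\Bigl[\bigl(F(R)-F_\cI(R)\bigr)^2\Bigr]
\le H^2q+\frac12\,\E\|\nabla f(r_1)\|_2^2
\le3H^2q .
\]
The theorem follows by the Cauchy--Schwarz inequality.
\end{proof}

\end{document}
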